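# Holes in the Loss Landscape: Exact Width Thresholds using Layerwise Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments indicate that the low-loss weights of a wide network are joined by paths and also by higher-dimensional simplices. The known theorems on connected sublevel sets account only for the paths. We determine the widths at which holes of every dimension disappear. Take $N$ distinct training points, a convex loss and any of the usual activations. Every nonempty strict sublevel set is $k$-connected if the last hidden layer has at least $N+k$ neurons and every other hidden layer has at least $k+2$. For networks with $N$ outputs, each of these inequalities is necessary. If all hidden layers have at least $N+k$ neurons, the conclusion extends, for the usual losses, to closed sublevel sets and the set of global minima. The proof pulls a set of outputs back one layer at a time and covers the pre-image by solution sets of smaller networks.

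## 1 Introduction

Neural networks are trained by minimizing a non-convex function of their weights, and much of the theory of training concerns the set on which this function is small. Width is known to simplify that set. Independently trained networks can be joined by paths of low loss [7, 12], and such paths provably exist in suitable architectures once a layer has about one neuron per training point [16, 17].

Later experiments found low-loss surfaces and simplices spanning several solutions [2, 9]. Theorems about paths do not explain these. Three minima may be joined pairwise by low-loss paths while the resulting loop bounds no low-loss disc. This leaves an open question: *how wide must each layer be for the sublevel sets to have no holes up to dimension $k$?* To our knowledge, no answer was known for nonlinear networks even when $k=1$.

In this paper we answer it with an idea of Yang, Sang and Cremers [20]. They fix the weights, pull an output class back through the layers, and control its Betti numbers through a cover and its intersections. We instead fix the data and pull a set of good outputs back into the space of weights. Section 3 gives the sufficient widths, and Section 4 shows that they are necessary.

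### 1.1 Our Contribution

We study fully connected networks of any depth. a) For every continuous activation and every continuous loss, we show that the strict sublevel sets in weight space and in output space have the same homotopy groups up to degree $k$, once the hidden widths reach $N+k$. For the usual activations and losses this also holds for closed sublevel sets. b) For convex losses and strict sublevel sets, we show that only the last hidden layer needs $N+k$ neurons, and the others need $k+2$. c) With $N$ outputs, we show that every one of these bounds is sharp, for every set of distinct inputs. d) For scalar regression with one hidden ReLU layer, we show that the threshold is sharp to within one neuron, and that exponentially many holes appear just beyond it.

## 2 Background

### 2.1 Connectivity and Homology

**Connectivity-** A space is *$k$-connected* if it is nonempty and every map into it from a sphere $\mathbb S^j$, $j\le k$, extends to the ball $\mathbb B^{j+1}$. Thus $0$-connected means path-connected, $1$-connected means simply connected, and $(-1)$-connected means nonempty. A map is *$e$-connected* if, at all base points, it is bijective on $\pi_j$ for $j<e$ and surjective on $\pi_e$. The same then holds in homology [13]. All maps in this paper are continuous.

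**Betti Numbers-** We write $\tilde b_k$ for the dimension of reduced homology with coefficients in $\mathbb Z/2$. A $k$-connected space has $\tilde b_0=\dots=\tilde b_k=0$. For a finite cover by open sets or subcomplexes, with $S_J=\bigcap_{j\in J}S_j$, the generalized Mayer–Vietoris sequence gives
$$\tilde b_k\Big(\bigcup_j S_j\Big)\le\sum_{J\neq\emptyset}\tilde b_{k+1-|J|}(S_J),\tag{1}$$
where $\tilde b_{-1}(\emptyset)=1$. This is the reduced form of the inequality on which [20] is built.

### 2.2 Tame Functions

A continuous function is *tame* if its restriction to each compact box is definable in the o-minimal structure $\mathbb R_{\rm an}$. Real-analytic functions and continuous semi-algebraic functions are tame. In particular, so are the squared, hinge and cross-entropy losses.

An activation is *standard* if it is tame, is not a polynomial, and is either ReLU or constant on no interval. ReLU, leaky ReLU, ELU, sigmoid, tanh, softplus, GELU and SiLU are all standard.

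### 2.3 Preliminary Results

Freeman and Bruna [10] showed that loss barriers of shallow ReLU networks shrink with the width. Venturi, Bandeira and Bruna [19] excluded spurious valleys once the width reaches the dimension of the span of the features. The closest work is by Nguyen, who proved that sublevel sets are connected when the first layer has $2N$ neurons [16], later improved to $N+1$ [17], for invertible activations and narrowing later layers. Şimşek et al. [18] described the minima obtained by splitting neurons, and Lin, Li and Wu [15] joined finitely many minima to a common center. Bucarelli et al. [5] bounded the sum of the Betti numbers of sublevel sets from above. Such bounds do not show that any Betti number vanishes.

Moving a neuron whose outgoing weights are zero is a basic step in [10, 16, 17, 19], and we use it too. The new difficulty for $k>0$ is that the dispensable neurons change from point to point on a sphere of networks. We handle this with a cover, as in [20], and an induction of the kind used in nerve theorems [4]. None of the numerical bounds in [20] is needed.

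## 3 Homological Structure of Sublevel Sets

Let the rows of $X\in\mathbb R^{N\times d}$ be the inputs. The network has a continuous activation $\sigma$, hidden widths $n_1,\dots,n_{l-1}$ and $n_l$ outputs, where $l\ge2$. Its pre-activations are
$$Z_1=XW_1+\mathbf 1b_1^\top,\qquad Z_{i+1}=\sigma(Z_i)W_{i+1}+\mathbf 1b_{i+1}^\top .$$
Write $\theta$ for all weights and biases, and $\Phi(\theta)=Z_l$. The training loss is $\mathcal L=\ell\circ\Phi$, where $\ell:\mathbb R^{N\times n_l}\to\mathbb R$ is continuous.

Let $U_1\subset\mathbb R^N$ be spanned by $\mathbf 1$ and the columns of $X$, and let $U_{i+1}$ be spanned by $\mathbf 1$ and $\sigma(U_i)$. The columns of $Z_i$ lie in $U_i$, so $\Phi$ takes values in $\mathcal Y=U_l^{\,n_l}$. Put $r_i=\dim U_{i+1}-1\le N-1$. The *excess* of hidden layer $i$ is
$$e_i=\begin{cases}n_i-\min(r_i,n_{i+1})&\text{if $\sigma$ is a homeomorphism of $\mathbb R$ and }U_i=\mathbb R^N,\\ n_i-r_i&\text{otherwise,}\end{cases}$$
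and the excess of the network is $e=\min_i e_i$.

### 3.1 Lifting Structure of Dense Layers

To pass through several layers, we need a property that survives composition. The following is a bounded, approximate version of what topologists call an $n$-soft map.

**Definition.** A map $\Psi:E\to E'$ between Euclidean spaces *lifts in dimension $n$* if for every $R>0$ there is an $R'$ with the following property. Let $D$ be a compact polyhedron of dimension at most $n$, let $A$ be a possibly empty subpolyhedron, and let $\varepsilon>0$. Suppose that $a:A\to E$ and $z:D\to E'$ are bounded by $R$, and that $\|\Psi a-z\|<\varepsilon$ on $A$. Then $a$ has an extension to $D$ that is bounded by $R'$ and satisfies $\|\Psi a-z\|<\varepsilon$ on $D$.

The bound $R'$ does not depend on $\varepsilon$. This is what lets us treat closed sublevel sets. The two lemmas below are proved in the appendix.

**Lemma 1.** *For $1\le r<m$ there is a constant $C$ with the following property. Let $A$ be a compact polyhedron of dimension at most $m-r-1$, let $F:A\to\mathbb R^{r\times m}$ be a map, and let $\varepsilon>0$. Then there are a map $M:A\to\mathbb R^{m\times m}$ and an open cover $O_1,\dots,O_m$ of $A$ such that $\|M\|\le C$ and $\|FM\|<\varepsilon$ in operator norm, and on $O_j$ the $j$-th row of $M$ is the $j$-th row of the identity.*

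Think of $F$ as the feature matrix of a layer with outgoing weights $V$. Replacing $V$ by $V-MV$ barely changes the output, and it disconnects neuron $j$ on $O_j$.

**Lemma 2.** *Let $\varphi:T\to H$ be a map between Euclidean spaces whose image spans $H$. Let $r=\dim H$ and $m\ge r$. Then, for every $c\geq1$, the map*
$$\Psi:T^m\times\mathbb R^{m\times c}\to H^c,\qquad \Psi(w,V)=\sum_{j=1}^m\varphi(w_j)v_j^\top$$
*lifts in dimension $m-r$. Here $v_j^\top$ is the $j$-th row of $V$.*

Inequality (1) explains the number $m-r$. Let $S$ be the pre-image of an open convex set. Fix $w^*$ with $\varphi(w^*)\ne0$, and let $S_j$ be the part of $S$ where $w_j=w^*$. In $S_J$ the pinned neurons can supply any output in the direction $\varphi(w^*)$. Up to a Euclidean factor, $S_J$ is therefore a set of the same kind, with $m-|J|$ neurons and $r-1$ features. By induction its reduced Betti numbers vanish up to degree $m-r-|J|$, so the right side of (1) is zero for $k<m-r$. Lemma 1 moves every sphere of such a dimension into $\bigcup_jS_j$. The appendix carries out this argument with maps in place of homology classes.

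### 3.2 Betti Numbers of the Sublevel Sets

Applying Lemma 2 to each layer gives the first main result.

**Theorem 1.** *Suppose $e\ge0$. Let $K\subset\mathcal Y$ be open, or let $\sigma$ and $\ell$ be tame and let $K$ be one of the subsets $\{\ell\le\alpha\}$ and $\{\ell=\alpha\}$ of $\mathcal Y$. Then $\Phi:\Phi^{-1}(K)\to K$ is $e$-connected. In particular,*
$$\tilde b_k(\Phi^{-1}(K))=\tilde b_k(K)\qquad\text{for }k<e.$$

**Corollary 1.** *Let $\ell$ be convex and $k\ge0$. Assume one of the following.*

1. *Every hidden layer has $n_i\ge N+k$.*
2. *$\sigma$ is a polynomial of degree $\rho\ge1$, and every hidden layer has $n_i\ge\binom{d+\rho^i}{d}+k$.*
3. *$\sigma$ is a non-polynomial homeomorphism of $\mathbb R$, the inputs are distinct, $n_1\ge N+k$, and $n_i\ge n_{i+1}+k+1$ for $2\le i\le l-1$.*

*Then every nonempty set $\{\mathcal L<\alpha\}$ is $k$-connected. If $\sigma$ and $\ell$ are tame, so is every nonempty set $\{\mathcal L\le\alpha\}$.*

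Case 3 extends Nguyen's architectures to every degree. The bias of the next layer accounts for one of the $N$ dimensions, which is why $k=0$ gives $N$ rather than $N+1$.

For strict sublevel sets, the layers before the last hidden one can be far narrower.

**Theorem 2.** *Let $\sigma$ be standard, $\ell$ convex, the inputs distinct, and $k\ge0$. If*
$$n_{l-1}\ge N+k\qquad\text{and}\qquad n_i\ge k+2\quad(1\le i\le l-2),\tag{2}$$
*then every nonempty set $\{\mathcal L<\alpha\}$ is $k$-connected.*

## 4 Homological Width Selection

We now test these widths on two families of examples in which holes can be exhibited explicitly.

### 4.1 Necessity of the Widths

**Theorem 3.** *Let $\sigma$ be standard, and take any $N\ge2$ distinct inputs. Let $n_l=N$, $n_{l-1}\ge N-1$ and $\ell(Z)=\|Z-I_N\|_F^2$. Put*
$$k^*=\min\{\,n_{l-1}-N+1,\ n_1-1,\ \dots,\ n_{l-2}-1\,\}.$$
*For $0<\alpha\le1$, the set $\{\mathcal L<\alpha\}$ is $(k^*-1)$-connected and has $\tilde b_{k^*}>0$. Moreover, every set between $\{\mathcal L=0\}$ and $\{\mathcal L<1\}$ has $\tilde b_{n_{l-1}-N+1}>0$.*

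If $n_{l-1}<N-1$, apply the theorem to a loss that involves only $n_{l-1}+1$ samples and outputs. This gives a disconnected sublevel set. Hence, with $N\ge2$ outputs, **all nonempty strict sublevel sets of all convex losses are $k$-connected if and only if (2) holds.**

The dependence on $N$ persists with a single output.

**Theorem 4.** *Let $s=N-2\ge2$. Consider one hidden ReLU layer of width $m\ge s$, scalar inputs $0,1,\dots,s+1$, labels $y(x)=\sum_{a=1}^s(-1)^a\max(x-a,0)$, and the sum of squared errors. Every set between $\{\mathcal L=0\}$ and $\{\mathcal L<1/6\}$ has*
$$\tilde b_{m-N+2}\ge(s!-1)(s-1)^{m-s}.$$

Corollary 1 gives vanishing up to degree $m-N$ in this example, so only one degree is undecided.

### 4.2 Interpretation of the Thresholds

For networks of constant width $m\ge N$, each added neuron removes one more dimension of holes. Any sphere of global minima of dimension at most $m-N$ bounds a ball of global minima, when the loss is convex and the loss and activation are tame. Theorem 3 shows that this can fail in dimension $m-N+1$, at every depth.

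The two conditions in (2) have different causes. The last hidden layer must keep the representations of the samples affinely independent, which costs a number of neurons that grows with $N$. The earlier layers need only keep them distinct.

The isomorphisms of Theorem 1 commute with inclusions of sublevel sets. In degrees below $e$, the persistent homology of $\mathcal L$ therefore equals that of $\ell$ on $\mathcal Y$, whether or not $\ell$ is convex.

## 5 Conclusion and Future Work

Layerwise pre-images and Mayer–Vietoris covers, used in [20] to study decision regions, also determine the widths at which holes leave the loss landscape. Three questions remain. First, we have proved Theorem 2 only for strict sublevel sets. Second, for deep networks with few outputs, the widths given here are sufficient but we do not know that they are necessary. Third, our bound on the size of the weights along a filling is not quantitative, and a good bound could extend the results to regularized losses.

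## A Appendix

The cited facts R1–R6 are stated in A.3. Lemmas 3 and 4, in A.4, do not depend on A.1 or A.2.

### A.1 Proof of Lemma 1

Put $q=m-r$. For an orthogonal projector $\Pi$ of rank $q$ on $\mathbb R^m$ and $\delta>0$, define the simplicial complex
$$\Sigma_\delta(\Pi)=\{J\subset[m]:\ y^\top\Pi y\ge\delta\|y\|^2\text{ for all $y$ supported in }J\}.$$
If $\|\Pi-\Pi'\|\le\gamma<\delta$, then $\Sigma_\delta(\Pi)\subset\Sigma_{\delta-\gamma}(\Pi')$. The union $\operatorname{Ind}(\Pi)$ over all $\delta>0$ consists of the linearly independent sets of columns of $\Pi$. By R1 it is $(q-2)$-connected.

**Constants.** For every $\delta>0$ there is a $\delta'\in(0,\delta]$ such that each $\Pi$ admits a $\Pi_0$ with
$$\Sigma_\delta(\Pi)\subset\operatorname{Ind}(\Pi_0)\subset\Sigma_{\delta'}(\Pi).\tag{3}$$
Indeed, each $\Pi_0$ has $\operatorname{Ind}(\Pi_0)=\Sigma_\gamma(\Pi_0)$ for some $0<\gamma\le\delta$. Then (3) holds with $\delta'=\gamma/2$ whenever $\|\Pi-\Pi_0\|<\gamma/2$. Finitely many such balls cover the compact space of projectors, and we take the least $\delta'$.

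Set $\delta_0=1/m$, and let $\delta_{s+1}$ be the value of $\delta'$ for $\delta_s/2$. Put $\delta_*=\delta_{q-1}/2$ and $C=1/\delta_*$. These depend only on $m$ and $r$.

**Choosing the neurons.** The matrices of rank less than $r$ have codimension $q+1>\dim A$. Approximating $F$ by a piecewise linear map and adding a small generic constant therefore gives a map $F'$ of rank $r$ everywhere, with $\|F-F'\|<\varepsilon/C$. Let $\Pi(t)$ be the projector onto $\ker F'(t)$. Triangulate $A$ so that $\Pi$ varies by at most $\delta_*$ on each simplex, and write $\Pi_\tau$ for its value at the barycenter of $\tau$.

We construct a map $p$ from $A$ to the standard simplex on $[m]$ that sends each $s$-simplex $\tau$ into $\Sigma_{\delta_s}(\Pi_\tau)$. At a vertex this is possible because some diagonal entry of $\Pi_\tau$ is at least $q/m$. If $\dim\tau=s+1\le q-1$, then $p(\partial\tau)\subset\Sigma_{\delta_s/2}(\Pi_\tau)$. By (3) and R1, $p$ extends over $\tau$ inside $\Sigma_{\delta_{s+1}}(\Pi_\tau)$. In the end, the support of $p(t)$ belongs to $\Sigma_{\delta_*}(\Pi(t))$ for every $t$.

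**The matrix.** Define
$$G=\operatorname{diag}\big(\min(1,2mp_j)\big),\qquad B=G\Pi G+I-G^2,\qquad M=\Pi GB^{-1}G .$$
Every vector $Gy$ is supported in the support of $p$, so $B\succeq\delta_*G^2+I-G^2\succeq\delta_*I$. Thus $M$ is continuous and $\|M\|\le C$. Since $F'M=0$, we have $\|FM\|<\varepsilon$.

The open sets $O_j=\{p_j>1/(2m)\}$ cover $A$. On $O_j$ we have $G_{jj}=1$, so $B$ and $\Pi G$ have the same $j$-th row. The $j$-th row of $M$ is therefore that of $G$, which is that of $I$. ∎

### A.2 Proof of Lemma 2

We use induction on $r$. For $r=0$ the target is a point, and Lemma 3(ii) applies. Let $r\ge1$, and translate $T$ so that $u=\varphi(0)\ne0$. For nonempty $J\subset[m]$, let $E_J$ be the subspace on which $w_j=0$ for all $j\in J$.

**Step 1: the intersections.** We claim that $\Psi|_{E_J}$ lifts in dimension $m-r+1-|J|$, whenever this number is nonnegative. Let $\varphi'$ be the component of $\varphi$ orthogonal to $u$. On $E_J$,
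$$\Psi=u\,y^\top+\sum_{j\notin J}\varphi'(w_j)v_j^\top,\qquad y=\sum_{j\in J}v_j+\sum_{j\notin J}\frac{\langle\varphi(w_j),u\rangle}{\|u\|^2}\,v_j .$$
Replacing one coordinate $v_j$, $j\in J$, by $y$ is a homeomorphism. In the new coordinates, $\Psi$ discards the other $v_j$ with $j\in J$ and is the identity in $y$. In the remaining coordinates it is the map of the lemma for $m-|J|$ neurons and the space $u^\perp$ of dimension $r-1$. The claim follows from the induction hypothesis and Lemma 3.

By Lemma 3(i), it suffices to treat $D=\mathbb B^n$ and $A=\mathbb S^{n-1}$, with $n\le m-r$ and $\Psi a=z$ on $A$. For $n=0$, use Step 1 with $J=\{1\}$. Assume now that $n\ge1$.

**Step 2: moving the boundary into the cover.** Write $a=(w,V)$, and let $F$ have columns $\varphi(w_j)$. Take $M$ and $O_j$ from Lemma 1 with tolerance $\varepsilon/(2R)$. The homotopy $(w,V-sMV)$, $0\le s\le1$, changes $\Psi$ by less than $\varepsilon/2$ and ends with $v_j=0$ on $O_j$.

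Choose an open cover $O_j'$ of $A$ with $\overline{O'_j}\subset O_j$, and maps $h_j:A\to[0,1]$ equal to $1$ on $O'_j$ and $0$ outside $O_j$. Continue with the homotopy that replaces $w_j$ by $(1-sh_j)w_j$. It moves only disconnected neurons, so it does not change $\Psi$. At its end, $w_j=0$ on $O'_j$. Both homotopies are bounded by $(1+C)R$.

Place them on a collar of $A$ so thin that $z$ varies by less than $\varepsilon/2$ along each radial segment. The error on the collar is then less than $\varepsilon$. Rename the remaining ball $D$ and its boundary $A$. We now have $a(O'_j)\subset E_{\{j\}}$ for every $j$.

**Step 3: filling the ball.** Triangulate $D$ so finely that, for each vertex of $A$, its star in $A$ lies in some $O'_j$. Color that vertex with such a $j$, and color the interior vertices arbitrarily.

A simplex of the barycentric subdivision is a chain $\tau_0\subsetneq\dots\subsetneq\tau_s$ of original simplices. Let $D_J$ be the subcomplex of chains for which $\tau_0$ has a vertex of every color in $J$. The sets $D_{\{j\}}$ cover $D$, and
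$$D_J\cap D_{J'}=D_{J\cup J'},\qquad D_J\cap A\subset\bigcap_{j\in J}O'_j,\qquad \dim D_J\le n+1-|J|.$$

Extend $a$ over the nonempty $D_J$ in order of decreasing $|J|$, keeping $a(D_J)\subset E_J$ and the error below $\varepsilon$. When $D_J$ is reached, the part of it on which $a$ is defined is
$$(D_J\cap A)\cup\bigcup_{J'\supsetneq J}D_{J'},$$
and there $a$ takes values in $E_J$. Since $\dim D_J\le m-r+1-|J|$, Step 1 supplies the extension. There are fewer than $2^m$ such steps, so the final bound depends only on $R$ and $\Psi$. ∎

### A.3 Related Results

**R1** [3]. The independence complex of a matroid of rank $q$ is $(q-2)$-connected.

**R2** [14]. If $\sigma$ is continuous and not a polynomial, and $x_1,\dots,x_N$ are distinct, then the vectors $(\sigma(w^\top x_a+b))_{a\le N}$ span $\mathbb R^N$.

**R3** [8, Ch. 8], [6, IV.8]. Compact definable sets can be triangulated. A locally compact, locally contractible subset of a Euclidean space is a retract of an open neighborhood. Hence a closed set that meets every compact box in a definable set is such a retract.

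**R4** [11, Proposition 2.6]. A Serre microfibration whose fibers are all $(n-1)$-connected is an $n$-connected map. This applies to the projection of an open subset of $\Omega\times\mathbb R^p$ onto $\Omega$.

**R5** [13, §3.D]. Let $1\le r\le m$. The space of $r\times m$ matrices of rank $r$ deformation retracts onto a Stiefel manifold. In it, the sphere
$$t\mapsto\begin{pmatrix}I_{r-1}&0\\0&t^\top\end{pmatrix},\qquad t\in\mathbb S^{m-r},$$
is nonzero in reduced homology with $\mathbb Z/2$ coefficients.

**R6** [1, §4]. Let $\operatorname{Hom}(K_s,K_m)$ be the space of nonnegative $s\times m$ matrices with row sums $1$ and at most one nonzero entry in each column. It is homotopy equivalent to a wedge of $f(s,m)$ spheres of dimension $m-s$. Here $f(s,s)=s!-1$, and $f(s,m)=sf(s-1,m-1)+(s-1)f(s,m-1)$ for $m>s\ge2$.

### A.4 Related Lemmas

**Lemma 3.** *(i) To prove that $\Psi$ lifts in dimension $n$, it suffices to treat $(D,A)=(\mathbb B^j,\mathbb S^{j-1})$, $0\le j\le n$, with $\Psi a=z$ on $A$.*

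*(ii) Homeomorphisms and linear surjections lift in every dimension.*

*(iii) Lifting in dimension $n$ is preserved by composition and by products with identity maps.*

*Proof.* (i) Suppose that $h=\Psi a-z$ has supremum norm $\gamma<\varepsilon$ on the sphere. By Tietze's theorem and radial truncation, extend $h$ to the ball with the same bound. This bound is also controlled by $R$ alone. Lift $z+h$ with tolerance $\varepsilon-\gamma$. For a general pair, extend over one skeleton at a time, which enlarges the bound at most $n+1$ times.

(ii) By (i), assume $\Psi a=z$ on $A$. For a homeomorphism take $\Psi^{-1}z$. For a linear surjection take $\Psi^+z$ plus a bounded extension of the component of $a$ in $\ker\Psi$.

(iii) Again assume exact boundary data. Products are immediate. For $\Psi_2\Psi_1$, first extend $\Psi_1a$ to a map $y$ with $\|\Psi_2y-z\|<\varepsilon$. Then extend $a$ with $\Psi_1a$ so close to $y$ that this inequality survives. Neither bound depends on the tolerances. ∎

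For the next lemma, let $\sigma$ be standard, the inputs distinct and $l\ge3$. Write $\eta$ for the parameters of layers $1,\dots,l-2$, and put $n_*=\min_{i\le l-2}n_i$. We say that $\eta$ *separates* two samples if layer $l-2$ gives them different outputs.

Let $\Gamma\subset\mathbb R^2$ be the diagonal if $\sigma$ is ReLU, and $\{(s,s'):\sigma(s)=\sigma(s')\}$ otherwise. Call $\eta$ *degenerate* if two samples have different inputs to some layer $i\le l-2$, while all $n_i$ pairs of their pre-activations lie in $\Gamma$. For activations other than ReLU, a nondegenerate $\eta$ separates all samples. For ReLU, at a nondegenerate $\eta$, a layer whose pre-activations are all positive merges no two samples.

**Lemma 4.** *A compact semi-algebraic set of parameters $\eta$ of dimension less than $n_*$ has arbitrarily small translates that contain no degenerate point.*

*Proof.* Work in a large compact box, where all the sets involved are definable, and use the dimension theory of [8, Ch. 4]. The set $\Gamma$ has empty interior, so its dimension is at most $1$. Fix the layers before layer $i$, and two samples with different inputs to it. The map from the parameters of layer $i$ to the $n_i$ pairs of pre-activations is a linear surjection. Hence the degenerate set has codimension at least $n_*$. The differences between a degenerate point and a point of the given set therefore form a set with empty interior. ∎

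### A.5 Proofs of Main Theorems

**Proof of Theorem 1.** Consider the layer map
$$\Lambda_i(Z,W,b)=\sigma(Z)W+\mathbf 1b^\top\in U_{i+1}^{\,n_{i+1}},\qquad Z\in U_i^{\,n_i}.$$
Let $P=I-\mathbf 1\mathbf 1^\top/N$. Replacing $b$ by the vector of column means of $\Lambda_i$ is a homeomorphism. It turns $\Lambda_i$ into the product of an identity map and the map of Lemma 2 for $\varphi=P\sigma:U_i\to PU_{i+1}$. So $\Lambda_i$ lifts in dimension $n_i-r_i$, if this is nonnegative.

If $\sigma$ is a homeomorphism and $U_i=\mathbb R^N$, we may instead use $Y=\sigma(Z)$ as a free variable. The map $(Y,W)\mapsto W^\top Y^\top$ is that of Lemma 2 with $\varphi$ the identity of $\mathbb R^{n_{i+1}}$. Transposing and adding the bias is a linear surjection. So $\Lambda_i$ also lifts in dimension $n_i-n_{i+1}$, if this is nonnegative.

The map $\Phi$ is the composition of the linear surjection $(W_1,b_1)\mapsto Z_1$ and the maps $\Lambda_i$, each multiplied by the identity on the later parameters. By Lemma 3, $\Phi$ lifts in dimension $e$.

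Both $K$ and $S=\Phi^{-1}(K)$ are retracts of open neighborhoods. This is trivial if $K$ is open and follows from R3 otherwise. Call the retractions $\kappa$ and $\psi$. Let $j\le e$, and let $z:\mathbb B^j\to K$ and $a:\mathbb S^{j-1}\to S$ satisfy $\Phi a=z$ on the sphere. Take extensions $a_\nu$ with error less than $1/\nu$, all bounded by the same $R'$.

Every limit point of a sequence $a_\nu(t_\nu)$ lies in the compact set
$$\{\theta:\|\theta\|\le R',\ \Phi(\theta)\in z(\mathbb B^j)\}\subset S.$$
Hence, for large $\nu$, the map $\psi a_\nu:\mathbb B^j\to S$ is defined and extends $a$, and $\Phi\psi a_\nu\to z$ uniformly. Applying $\kappa$ to the straight-line homotopy shows that $\Phi\psi a_\nu$ is homotopic to $z$ in $K$, relative to the sphere. Constant $a$ gives surjectivity on $\pi_j$, and arbitrary $a$ gives injectivity on $\pi_{j-1}$. ∎

**Proof of Corollary 1.** In each case $e\ge k+1$. In case 1, $r_i\le N-1$. In case 2, $U_{i+1}$ consists of values of polynomials of degree at most $\rho^i$. In case 3, R2 gives $U_i=\mathbb R^N$ for $i\ge2$. Nonempty sublevel sets of $\ell$ in $\mathcal Y$ are convex, hence contractible, so Theorem 1 applies. ∎

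**Proof of Theorem 2.** The case $l=2$ is Corollary 1, so let $l\ge3$. Let $S=\{\mathcal L<\alpha\}$ be nonempty, and let $\Omega$ be its projection to the parameters $\eta$. Then $\Omega$ is open. Put $e'=n_{l-1}-N+1$. The next paragraph uses only $e'\ge0$.

For fixed $\eta$, the remaining network has one hidden layer and excess at least $e'$. By R2, its space $\mathcal Y$ consists of the matrices whose rows agree on every pair of samples that $\eta$ does not separate. By Theorem 1, the fiber of $S$ over $\eta$ is nonempty exactly when this space meets $\{\ell<\alpha\}$, and it is then $(e'-1)$-connected. With R4, we obtain:

- **(a)** The projection $S\to\Omega$ is $e'$-connected.
- **(b)** If $\eta\in\Omega$ and $\eta'$ separates every pair that $\eta$ separates, then $\eta'\in\Omega$.

Since $e'\ge k+1$, it remains to contract a map $a:\mathbb S^j\to\Omega$ with $j\le k\le n_*-2$. We may assume that $a$ is piecewise linear. If $\sigma$ is not ReLU, take the straight-line contraction, whose image has dimension less than $n_*$. After a small translation from Lemma 4, it separates all samples throughout, so it lies in $\Omega$ by (b). A small translation does not change the homotopy class of $a$ in $\Omega$.

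For ReLU we use a different contraction. Raise all biases of layer $l-2$ gradually by $\beta_{l-2}$, then those of layer $l-3$ by $\beta_{l-3}$, and so on down to layer $1$. Then contract the resulting sphere linearly to one of its points. Choose $\beta_1,\beta_2,\dots$ in this order, so large that once a layer has been raised, its pre-activations exceed $1$ for the rest of the homotopy. This is possible by compactness.

Translate the whole homotopy by a small vector from Lemma 4. The layers already raised still have positive pre-activations, so they merge no samples. While layer $i$ is being raised, the earlier layers are unchanged. Raising a bias preserves separation, since $\sigma(s)\ne\sigma(s')$ implies $\sigma(s+\beta)\ne\sigma(s'+\beta)$ for $\beta\ge0$. Thus a pair separated at the start remains separated. During the final contraction all pairs are separated. By (b), the homotopy lies in $\Omega$. ∎

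**Proof of Theorem 3.** Put $m=n_{l-1}$ and $r=N-1$. Let $F(\theta)=P\sigma(Z_{l-1})$, whose $m$ columns lie in the $r$-dimensional space $H=\mathbf 1^\perp$. If $\mathcal L(\theta)<1$, then $Z_l$ is invertible. Since $PZ_l=FW_l$, the matrix $F$ has rank $r$. Conversely, if $F$ has rank $r$, then $W_l=F^+$ and a suitable $b_l$ give zero loss, and both depend continuously on the earlier layers.

*The last hidden layer.* Fix the earlier layers, if there are any, so that the inputs $h_1,\dots,h_N$ to layer $l-1$ are distinct. Lemma 4 allows this, starting from positive pre-activations in the case of ReLU. By R2, the features $\varphi(w,b)=P(\sigma(w^\top h_a+b))_a$ include a basis $u_1,\dots,u_r$ of $H$.

Some feature has a negative coordinate in this basis. To see this, note that the tame nonconstant function $\sigma$ has a nonzero derivative at some $t_0$. As $s\to0^\pm$,
$$\varphi(sw,t_0)/|s|\longrightarrow\pm\sigma'(t_0)\,P(w^\top h_a)_a ,$$
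which is nonzero for suitable $w$. The nonnegative orthant cannot contain both limits.

Say the negative coordinate is the last one. Choose a path $\gamma$ of neuron parameters, defined on $[-1,1]$, that leads from this feature to $u_r$. For $t\in\partial[-1,1]^{m-r+1}$, give the first $r-1$ neurons the features $u_1,\dots,u_{r-1}$ and the others the parameters $\gamma(t_j)$. In our basis,
$$F=\begin{pmatrix}I_{r-1}&*\\0&g(t)^\top\end{pmatrix},$$
where $g(t)_j$ has the sign of $t_j$ whenever $t_j=\pm1$. Deforming $*$ linearly to $0$ and $g(t)$ linearly to $t$ keeps the rank equal to $r$. We have thus built a sphere of global minima whose image under $F$ is nonzero in homology, by R5. Since $F$ has rank $r$ on all of $\{\mathcal L<1\}$, the last assertion of the theorem follows.

*An earlier layer.* Suppose that $k^*=n_i-1$ for some $i\le l-2$. Then $n_i=n_*$ and $k^*\le e'$. For $\alpha\le1$, the set $\Omega$ of the previous proof consists of those $\eta$ that separate all samples. The difference between the pre-activations of samples $1$ and $2$ in layer $i$ is therefore a map $\chi:\Omega\to\mathbb R^{n_i}\setminus\{0\}$.

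Fix the layers before $i$ so that the inputs of these two samples to layer $i$ differ by a vector $h\ne0$. Put $W_i=ht^\top/\|h\|^2$ for $t\in\mathbb S^{n_i-1}$, and keep the other parameters constant. For ReLU, choose the biases so that all pre-activations are positive. On this sphere the difference of pre-activations is $t$. By Lemma 4, a small translate lies in $\Omega$, and $\chi$ still has degree one on it. Hence $\tilde b_{k^*}(\Omega)>0$, and (a) gives $\tilde b_{k^*}(\{\mathcal L<\alpha\})>0$.

Finally, $\{\mathcal L<\alpha\}$ is nonempty by the first construction, and for $k^*\ge1$ it is $(k^*-1)$-connected by Theorem 2. ∎

**Proof of Theorem 4.** Let $g_j(x)=v_j\max(w_jx+b_j,0)$ be the contribution of neuron $j$. Define the $s\times m$ matrix
$$Q_{aj}=(-1)^a\big(g_j(a+1)-2g_j(a)+g_j(a-1)\big).$$
The function $g_j$ has at most one kink. Its second differences are thus nonzero at no more than two consecutive integers, and they have a common sign. So each column of $Q$ has at most one positive entry.

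The second difference of $y$ at $a$ is $(-1)^a$. By the Cauchy–Schwarz inequality, each row sum of $Q$ is at least $1-\sqrt{6\mathcal L}$. Taking positive parts and normalizing the rows therefore defines a map $\{\mathcal L<1/6\}\to\operatorname{Hom}(K_s,K_m)$.

Conversely, given $Y\in\operatorname{Hom}(K_s,K_m)$, take output bias zero and
$$w_j=\sum_a\sqrt{Y_{aj}},\qquad b_j=-\sum_a a\sqrt{Y_{aj}},\qquad v_j=\sum_a(-1)^a\sqrt{Y_{aj}} .$$
Each sum has at most one nonzero term. This network has zero loss and satisfies $Q=Y$. Hence $\operatorname{Hom}(K_s,K_m)$ is a retract of every set between $\{\mathcal L=0\}$ and $\{\mathcal L<1/6\}$. By R6, such a set has
$$\tilde b_{m-s}\ge f(s,m)\ge(s!-1)(s-1)^{m-s}.\qquad∎$$
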